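\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\hS{\overline{S}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\title{The Exact Price of Anarchy and the Complexity of Equilibrium in Network Contagion with Uniform Policy Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-atomic contagion game of Zhang and Kapoor. Populations at the nodes of a network choose preventive policies, an SIR process runs its course, and utility depends on the chance of escaping infection. For policies that interact uniformly, those authors bounded the price of anarchy by $1.145\,e^{R_0}/R_0$ in a single population and gave an exponential bound for rank-one networks. They left open the improvement of these bounds and the complexity of equilibrium on arbitrary networks. We settle both questions.

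With uniform policy interaction and homogeneous utilities, finding an approximate Nash equilibrium, with the accuracy given in binary, is PPAD-complete on directed networks and CLS-complete on undirected networks. Two policies suffice for hardness. The problem is solvable in polynomial time when the network matrix is symmetric positive semidefinite.

For uniform policy interaction and non-negative concave increasing utilities, we determine the worst-case price of anarchy exactly, for every network and every initial infected fraction $\epsilon$. In a single population with $R_0\ge1$ it is at most $e^{R_0}/R_0$, and it differs by at most $2$ from $c_\epsilon e^{R_0}/R_0$, where the explicit constant $c_\epsilon$ tends to $1$ as $\epsilon\to0$. These two estimates extend to all positive semidefinite policy interactions. We also find the exact worst case over arbitrary policy interactions, where the saving of a factor $R_0$ is lost.
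\end{abstract}

\section{Introduction}
This paper concerns a population whose members decide for themselves how carefully to behave during an outbreak. A careful policy pays less but lowers the risk of infection, and that risk depends on what everyone else does. Zhang and Kapoor \cite{ZK} formalized this as a non-atomic game whose payoffs are determined by the final size of an SIR process. They asked how hard it is to find a Nash equilibrium, and how much welfare an equilibrium can lose against central control.

They showed that the problem is PPAD-hard when policy groups interact arbitrarily. Their positive results assume \emph{uniform} interaction, in which the transmission rate between two policies is a product of one factor for each. For a single population they give a polynomial algorithm and bound the price of anarchy by $1.145\,e^{R_0}/R_0$, where $R_0$ is the reproduction number. For networks whose interaction matrix has rank one they give a polynomial algorithm and a bound that can reach $e^{mR_0}$ on $m$ nodes. They prove no lower bound on the price of anarchy, and they list the complexity on arbitrary networks as open. We know of no later progress on either question.

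We remove the rank-one assumption on the network and replace the upper bounds by the exact value. The network enters this value through only two numbers per node: the exposure of the node when nobody takes precautions, and its internal reproduction number. We also classify the complexity of equilibrium for directed, undirected and positive semidefinite networks. The last two cases rest on a potential function built from the final size equation.

The gap between selfish and optimal prevention has been studied in many other models. Examples are vaccination games \cite{BE}, contact-rate control \cite{EHT}, distancing on random graphs \cite{AM} and games between regional authorities \cite{DLM}. Their players or payoffs differ from those considered here. Positive semidefinite contact kernels appear in \cite{DDZ} as a condition for convexity of the effective reproduction number. The idea of bounding the social optimum through a herd-immunity constraint is taken from \cite{ZK}. We sharpen that constraint and solve the resulting extremal problem.

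Our hardness proofs start from the threshold games of Papadimitriou and Peng \cite{PP}, in the form analyzed in \cite{DFHM}, and from KKT points of quadratic programs \cite{KKT}. Potentials that reproduce best responses are known for aggregative games \cite{DHZ} and for symmetric network games with linear best responses \cite{BKD}, and ours is in that spirit. The added difficulty here is that the effect of a node on its neighbors is itself the solution of a nonlinear system over the whole network.

\section{Models and Results: The Contagion Game}
There are $m$ nodes, each with a unit population, and $n$ policies. In a profile $\phi$, a mass $\phi_i^v\ge0$ follows policy $i$ at node $v$, and $\sum_i\phi_i^v=1$. A fraction $\epsilon\in(0,1)$ of every group starts infected. We write $\theta=1-\epsilon$. The susceptible and infectious masses obey
\[
\frac{\mathrm dS_i^v}{\mathrm dt}=-S_i^v\sum_{u,j}\alpha_{v,u}\beta_{i,j}I_j^u,\qquad
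\frac{\mathrm dI_i^v}{\mathrm dt}=-\frac{\mathrm dS_i^v}{\mathrm dt}-\gamma I_i^v,
\]
with $S_i^v(0)=\theta\phi_i^v$, $I_i^v(0)=\epsilon\phi_i^v$, $\gamma>0$ and non-negative matrices $\alpha,\beta$. Let $\beta_0=\max_{i,j}\beta_{i,j}>0$ and $R_0=\beta_0/\gamma$. The \emph{policy matrix} is $K=\beta/\beta_0$, and the \emph{network matrix} $A$ has entries $a_{v,u}=R_0\alpha_{v,u}$.

A member of group $(v,i)$ is never infected with probability $\hS_i^v=\theta e^{-x_i^v}$, where $x_i^v=\sum_{u,j}\alpha_{v,u}\beta_{i,j}\int_0^\infty I_j^u\,\mathrm dt$ is its \emph{exposure}. Since $\gamma\int_0^\infty I_j^u\,\mathrm dt=\phi_j^u-S_j^u(\infty)$, the exposures satisfy the usual final size equation (cf.\ \cite{MSW,ZK})
\begin{equation}\label{eq:final}
x_i^v=\sum_{u,j}a_{v,u}K_{i,j}\,\phi_j^u\,(1-\theta e^{-x_j^u}).
\end{equation}

\subsection{Models}
We consider three nested classes of policy sets.
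\begin{itemize}
\item {\bf Uniform:} $K_{i,j}=\kappa_i\kappa_j$ with $1=\kappa_1>\dots>\kappa_n>0$.
\item {\bf Semidefinite:} $K$ is symmetric positive semidefinite. This covers contacts in several venues, such as home and work, with uniform interaction in each venue.
\item {\bf General:} $K$ is unrestricted.
\end{itemize}
Following \cite{ZK}, uniform policy sets on an arbitrary network form {\bf Model B2}. The case $m=1$, $A=(R_0)$ is {\bf Model A2}. The case $\alpha_{v,u}=\alpha_v\alpha_u$ with $0\le\alpha_v\le1$ is {\bf Model B3}.

Put $g_\kappa(x)=\kappa(1-\theta e^{-\kappa x})$. For uniform policy sets $x_i^v=\kappa_ix_v$, and (\ref{eq:final}) becomes
\begin{equation}\label{eq:uniform}
x=Ay,\qquad y=T_\phi(y),\qquad\text{where } T_\phi(y)_v=\sum_i\phi_i^v\,g_{\kappa_i}\big((Ay)_v\big).
\end{equation}
All these equations are covered by the following standard fact about concave monotone maps (cf.\ \cite{Kr}). Inequalities between vectors are componentwise.

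\begin{lemma}\label{lm:compare}
Let $T:\mathbb R_+^N\to\mathbb R_+^N$ be continuous, non-decreasing and componentwise concave, with $\epsilon T(z)\le T(0)$ for all $z$. Then $T$ has a unique fixed point $z^*$, and the iterates of $T$ converge to $z^*$ from every starting point. Moreover $z\le T(z)$ implies $z\le z^*$, and $z\ge T(z)$ implies $z\ge z^*$.
\end{lemma}

The \emph{unprotected exposures} $X_v\ge0$ are defined by
\begin{equation}\label{eq:X}
X_v=\sum_ua_{v,u}(1-\theta e^{-X_u}).
\end{equation}
As $K_{i,j}\le1$, Lemma \ref{lm:compare} gives $x_i^v(\phi)\le X_v$ for every policy set and profile. Any non-negative solution of (\ref{eq:X}) for a smaller value of $\epsilon$, including $0$, is a subsolution for the given $\epsilon$. Hence, as $\epsilon\downarrow0$, the vector $(X_v)$ decreases to the largest solution $(X_v^0)$ of (\ref{eq:X}) with $\theta=1$.

\medskip\noindent{\bf Utilities and Equilibrium:}
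The individual utility is $U_i^v=h_i^v(\hS_i^v)$, where $h_i^v:[0,1]\to[0,\infty)$ is concave and strictly increasing. A profile is a Nash equilibrium if $\phi_i^v>0$ implies $U_i^v=\max_jU_j^v$. One exists, by Brouwer's theorem applied to $\phi\mapsto\Pi(\phi+U(\phi))$, where $\Pi$ is the Euclidean projection onto the set of profiles.

For computational questions we use the homogeneous utilities of \cite{ZK}, namely $h_i^v(s)=p_i^vs^{d_v}$ with $p_i^v>0$ and $0<d_v\le1$. A \emph{$\delta$-equilibrium} is a profile in which $\phi_i^v>0$ implies $U_i^v\ge e^{-\delta}\max_jU_j^v$. {\bf NETWORK NASH} is the problem of finding a $\delta$-equilibrium in {\bf Model B2}. All data, including $\epsilon$ and $\delta\in(0,1]$, are rationals given in binary.

\medskip\noindent{\bf Price of Anarchy:}
Social welfare is $SW(\phi)=\sum_{v,i}\phi_i^vU_i^v(\phi)$. Fix $A$ and $\epsilon$. We define $POA_U$ as the supremum of $SW(\phi)/SW(\psi)$ over all uniform policy sets, all utilities, all profiles $\phi$ and all Nash equilibria $\psi$. As in \cite{ZK}, utilities may differ between nodes. We define $POA_S$ and $POA_G$ in the same way for semidefinite and general policy sets, so $POA_U\le POA_S\le POA_G$.

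Let $\zeta\in(0,1)$ solve $e^\zeta(1-\zeta)=\theta$, and put $c_\epsilon=e^{-\zeta}$. Then $1/e<c_\epsilon<1$, and $c_\epsilon\to1$ as $\epsilon\to0$. The tangent to the exponential at $\zeta$ gives
\begin{equation}\label{eq:tangent}
e^z-\theta\ge z/c_\epsilon\qquad\text{for all }z.
\end{equation}

\subsection*{Results and Techniques:}
\begin{itemize}
\item With two policies, {\bf NETWORK NASH} is PPAD-hard at constant accuracy on networks of bounded degree, and CLS-hard at exponentially small accuracy on undirected networks ({\bf Theorem \ref{thm:hard}}). One reduction gives both results.

\item {\bf NETWORK NASH} is PPAD-complete in general, CLS-complete for symmetric $A$, and polynomial for symmetric positive semidefinite $A$ ({\bf Theorem \ref{thm:class}}). This answers the question about {\bf Model B2} in \cite{ZK}. The polynomial case contains {\bf Models A2} and {\bf B3}.

\item For every $A$ and $\epsilon$ we determine $POA_U$ and $POA_G$ exactly. We also show that $POA_S$ and $POA_U$ have the same explicit limit as $\epsilon\to0$ ({\bf Theorem \ref{thm:network}}). The proof reduces the network to a moment problem at one node. In {\bf Model B3} with all $\alpha_v=1$ and $R_0\ge1$, the value is $c_\epsilon e^{mR_0}/R_0+O(m)$, against the bound $e^{mR_0}$ of \cite[Theorem 7]{ZK}.

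\item In a single population with $R_0\ge1$, both $POA_U$ and $POA_S$ are at most $e^{R_0}/R_0$ and lie within $2$ of $c_\epsilon e^{R_0}/R_0$ ({\bf Theorem \ref{thm:single}}). Thus the best constant in \cite[Theorem 5]{ZK} is $1$, and it is valid for a larger class of games.
\end{itemize}
The proofs of Lemmas \ref{lm:compare}, \ref{lm:threshold}, \ref{lm:twopoint} and \ref{lm:Lambda} are in the appendix. Section \ref{sec:poa} can be read independently of Sections \ref{sec:hard} and \ref{sec:algo}.

\section{Hardness of Nash Equilibrium over an Arbitrary Network}\label{sec:hard}
We reduce from the following problem, called {\bf THRESHOLD}. The input is a non-negative rational square matrix $W$, a rational vector $t$ and a rational $\eta\in(0,1)$. The task is to find a vector $z$ with entries in $[0,1]$ such that, for all $v$,
\[
(Wz)_v>t_v+\eta\implies z_v=0,\qquad (Wz)_v<t_v-\eta\implies z_v=1 .
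\]
By scaling down $W,t,\eta$ and then truncating $t$, we may assume that the row sums of $W$ are at most $1$ and that $|t_v|\le2$.

\begin{lemma}\label{lm:threshold}
{\bf THRESHOLD}, so normalized, is PPAD-hard for $\eta=1/15$ and matrices with at most two non-zero entries in each row and column. It is CLS-hard for symmetric $W$ when $\eta$ is given in binary.
\end{lemma}

Let $\lambda=\eta/20$, $\delta=\lambda^2$ and $M=4\lceil\log_2(1/\lambda)\rceil$. For each index $v$ we create a node $v$ and a companion node $v'$, whose role is to give $v$ an almost constant exposure. Set
\[
a_{v,u}=\lambda W_{v,u},\qquad a_{v,v'}=a_{v',v}=1,\qquad a_{v',v'}=M,
\]
with all other entries zero. There are two policies, $\kappa=(1,\frac12)$, utilities are linear, and policy 2 has payment $1$ everywhere. Let
\[
D=g_1(1)-g_{1/2}(1)=\tfrac12-\theta\big(e^{-1}-\tfrac12e^{-1/2}\big)>0.3 .
\]
We take $p_1^{v'}=2^{M+3}$, and a rational $p_1^v$ with
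\[
\big|\,2\ln p_1^v-1-\lambda g_{1/2}(1)(W\one)_v-\lambda Dt_v\,\big|\le\lambda^2 .
\]

\begin{lemma}\label{lm:reduction}
If $\phi$ is a $\delta$-equilibrium of this game, then $z_v=\phi_1^v$ solves the {\bf THRESHOLD} instance.
\end{lemma}
\begin{proof}
At every node $\ln(U_1/U_2)=\ln p_1-x/2$. At $v'$ we have $x_{v'}\le M+1$, so this quantity exceeds $1$ and only policy 1 is used. Hence $y_{v'}>0$ and $y_{v'}\ge1-e^{-My_{v'}}$. By concavity $1-e^{-Ms}>s$ for $0<s\le\frac12$. Therefore $y_{v'}>\frac12$, and so $0\le1-y_{v'}\le e^{-M/2}\le\lambda^2$.

At an original node, $x_v=y_{v'}+\lambda\sum_uW_{v,u}y_u$, so $|x_v-1|\le\lambda$. The functions $g_\kappa$ are $1$-Lipschitz on $[0,\infty)$, so $y_u$ is within $\lambda$ of $g_{1/2}(1)+Dz_u$. Substituting this into $x_v$ gives
\[
\big|\,2\ln(U_1^v/U_2^v)-\lambda D\,(t_v-(Wz)_v)\,\big|\le3\lambda^2 .
\]
Note that $\lambda D\eta>6\lambda^2$. If $(Wz)_v>t_v+\eta$, then $\ln(U_1^v/U_2^v)<-\delta$ and $z_v=0$. If $(Wz)_v<t_v-\eta$, then $\ln(U_1^v/U_2^v)>\delta$ and $z_v=1$.
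\end{proof}

The construction takes polynomial time, and $A$ is symmetric whenever $W$ is. For $\eta=1/15$ it has $\delta=1/90000$ and $M=36$. We have proved the following.

\begin{theorem}\label{thm:hard}
Fix a rational $\epsilon\in(0,1)$, and consider two policies with linear utilities. {\bf NETWORK NASH} is PPAD-hard for $\delta=10^{-5}$, even when $A$ has bounded entries and at most three non-zero entries in each row and column. It is CLS-hard for symmetric $A$ when $\delta$ is part of the input.
\end{theorem}

\section{Computing the Nash Equilibrium over an Arbitrary Network}\label{sec:algo}
Throughout this section policy sets are uniform. Call a function \emph{computable} if it can be evaluated to error $\eta$ in time polynomial in the input size and $\log(1/\eta)$, and has a known Lipschitz constant of polynomial bit length. We use three known results.
\begin{itemize}
\item A computable convex function on a rational polytope can be minimized to error $\eta$ in time polynomial in the input size and $\log(1/\eta)$ \cite[Chapter 4]{GLS}.
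\item Finding a point that a computable self-map of a rational polytope moves by at most $\eta$ is in PPAD \cite{Pap,EY}.
\item $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{CLS}.
\end{itemize}

\subsection{Computing the Final Size}
As in \cite{ZK}, we obtain the final size from a convex program. Let $\bar x$ be the largest row sum of $A$, and let $\sigma=\epsilon\kappa_n$ and $L=1+\bar x/\sigma$.

\begin{lemma}\label{lm:size}
The solution $y(\phi)$ of (\ref{eq:uniform}) is smooth and computable, and $\|x(\phi)-x(\phi')\|_\infty\le L\|\phi-\phi'\|_1$.
\end{lemma}
\begin{proof}
Let $y^*=y(\phi)$, so $\sigma\one\le y^*\le\one$, and let $J\ge0$ be the Jacobian of $T_\phi$ at $y^*$. Concavity gives $(I-J)y^*\ge T_\phi(0)\ge\sigma\one$. Thus $Jy^*\le(1-\sigma)y^*$, and $J$ has spectral radius less than $1$. It follows that $(I-J)^{-1}\ge0$ and $(I-J)^{-1}\one\le\one/\sigma$. Since $0\le g_\kappa\le1$, the implicit function theorem gives smoothness and the Lipschitz bound.

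For $y\in[0,1]^m$ let $\pi(y)=\max\{0,\max_u(y_u-T_\phi(y)_u)\}$, a convex function. Then
\[
y\le T_\phi(y)+\pi(y)\one\le y^*+J(y-y^*)+\pi(y)\one ,
\]
so $y\le y^*+\pi(y)\one/\sigma$. Hence $y_v^*$ is the maximum over $[0,1]^m$ of the computable concave function $y_v-\pi(y)/\sigma$.
\end{proof}

\subsection{Membership in PPAD}
Define the \emph{score} $\ell_i^v(x)=\ell_i^v(0)-\kappa_ix$, where $\ell_i^v(0)$ is a rational within $\delta/4$ of $(\ln p_i^v)/d_v$. Since $d_v\le1$, a profile is a $\delta$-equilibrium if every policy in use has a score within $\delta/2$ of the best score at its node.

At each node we discard the policies that are not the unique best at any $x\in[0,\bar x+1]$. This does not change the best score on that interval. We renumber the rest, node by node, in order of decreasing $\kappa$. Consecutive scores $\ell_i^v,\ell_{i+1}^v$ then cross at points $0<\tau_1^v<\tau_2^v<\cdots$ of the interval. From now on profiles use only the remaining policies.

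Let $\Delta=1/\lceil16Lmn/(\epsilon\delta)\rceil$. Call $\phi$ \emph{good} if every policy of mass at least $\Delta$ has a score within $\delta/4$ of the best. Given a good profile, move every mass smaller than $\Delta$ to a policy of largest mass at the same node. This changes each $x_v$ by at most $2Lmn\Delta\le\delta/8$, and so produces a $\delta$-equilibrium. It therefore suffices to find a good profile.

\begin{lemma}\label{lm:ppad}
{\bf NETWORK NASH} is in PPAD.
\end{lemma}
\begin{proof}
Let $\ell(\phi)$ be the vector of scores at $x(\phi)$. The map $F(\phi)=\Pi(\phi+\ell(\phi))$ is computable by Lemma \ref{lm:size}. Suppose $\|F(\phi)-\phi\|_\infty\le\Delta/2$ and $\phi_i^v\ge\Delta$. Then $F(\phi)_i^v>0$. By the optimality conditions for the projection, $i$ maximizes $(\phi+\ell(\phi)-F(\phi))_j^v$ over $j$. Hence $\ell_i^v\ge\ell_j^v-\Delta$ for all $j$, and $\phi$ is good.
\end{proof}

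\subsection{A Potential for Undirected Networks}
Assume now that $A$ is symmetric. We replace the scores by costs that have the same best responses and form a gradient. Let $C_i^v(x)$ be $\kappa_ix+\theta e^{-\kappa_ix}$ plus a constant, so that its derivative is $g_{\kappa_i}(x)$. The constant is $0$ for $i=1$, and the others are fixed by the conditions $C_i^v(\tau_i^v)=C_{i+1}^v(\tau_i^v)$.

\begin{lemma}\label{lm:costs}
Let $i^*$ have the best score at node $v$ for a given $x\in[0,\bar x]$. Then for all $i$,
\[
C_i^v(x)-C_{i^*}^v(x)\ge\epsilon\big(\ell_{i^*}^v(x)-\ell_i^v(x)\big).
\]
\end{lemma}
\begin{proof}
We omit $v$. For $x\ge0$ we have $\partial g_\kappa(x)/\partial\kappa\ge\epsilon$. So $C_j-C_{j+1}$ vanishes at $\tau_j$ and has slope at least $\epsilon(\kappa_j-\kappa_{j+1})$. Also $\ell_{j+1}-\ell_j=(\kappa_j-\kappa_{j+1})(x-\tau_j)$. For $j<i^*$ we have $x\ge\tau_j$, and hence $C_j-C_{j+1}\ge\epsilon(\ell_{j+1}-\ell_j)$. For $j\ge i^*$ we have $x\le\tau_j$, and hence $C_{j+1}-C_j\ge\epsilon(\ell_j-\ell_{j+1})$. Sum these inequalities between $i$ and $i^*$.
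\end{proof}

Define
\[
H(\phi,y)=\sum_{v,i}\phi_i^vC_i^v\big((Ay)_v\big)-\tfrac12y^TAy,\qquad\Psi(\phi)=H(\phi,y(\phi)).
\]
The function $\Psi$ is computable. By symmetry $\nabla_yH=A(T_\phi(y)-y)$, which vanishes at $y(\phi)$. Therefore
\begin{equation}\label{eq:grad}
\partial\Psi/\partial\phi_i^v=C_i^v(x_v(\phi)).
\end{equation}
A \emph{transfer} moves mass $\Delta$ from a policy holding at least $\Delta$ to another policy at the same node.

\begin{lemma}\label{lm:stable}
If no transfer lowers $\Psi(\phi)$ by more than $L\Delta^2$, then $\phi$ is good.
\end{lemma}
\begin{proof}
Let $\phi_i^v\ge\Delta$, and transfer from $i$ to a best policy $i^*$. Each $C_j^v$ is $1$-Lipschitz. By (\ref{eq:grad}) and Lemma \ref{lm:size}, the change in $\Psi$ is at most $-\Delta(C_i^v-C_{i^*}^v)+2L\Delta^2$, with the costs evaluated at $x_v(\phi)$. So $C_i^v-C_{i^*}^v\le3L\Delta$. By Lemma \ref{lm:costs}, the score gap is at most $3L\Delta/\epsilon\le\delta/4$.
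\end{proof}

This places the problem in PLS. Take as solutions the profiles whose entries are multiples of $\Delta$, and as neighbors the results of transfers. Take as cost a fixed polynomial-time approximation of $\Psi$ with error at most $L\Delta^2/2$. Every local minimum then satisfies the hypothesis of Lemma \ref{lm:stable}.

\begin{lemma}\label{lm:convex}
If $A$ is symmetric positive semidefinite, then $\Psi$ is convex.
\end{lemma}
\begin{proof}
We use the ascent argument of the concave--convex procedure \cite{YR}. Let $y\ge0$ and $y'=T_\phi(y)$. The sum in $H$ is convex in $y$, and its gradient at $y$ is $Ay'$. Hence
\[
H(\phi,y')-H(\phi,y)\ge y'^TA(y'-y)-\tfrac12y'^TAy'+\tfrac12y^TAy=\tfrac12(y'-y)^TA(y'-y)\ge0 .
\]
The iterates of $T_\phi$ converge to $y(\phi)$ by Lemma \ref{lm:compare}. So $\Psi(\phi)=\max_{y\ge0}H(\phi,y)$, which is a maximum of affine functions of $\phi$.
\end{proof}

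In this case we can minimize $\Psi$ to error $L\Delta^2$ in polynomial time, and the result is good by Lemma \ref{lm:stable}. Together with {\bf Theorem \ref{thm:hard}} and Lemma \ref{lm:ppad}, this gives the classification.

\begin{theorem}\label{thm:class}
{\bf NETWORK NASH} is PPAD-complete. Restricted to symmetric $A$ it is CLS-complete. Restricted to symmetric positive semidefinite $A$ it is solvable in time polynomial in the size of the game and $\log(1/\delta)$.
\end{theorem}

The last case includes every undirected network with $a_{v,v}\ge\sum_{u\ne v}a_{v,u}$ for all $v$, that is, every one in which each population has at least half of its contacts at its own node.

\section{Price of Anarchy}\label{sec:poa}
\subsection{Two Extremal Problems at a Single Node}
Fix $X\ge0$ and $r\ge0$. Let $Z$ be a random variable with finitely many values in $[0,1]$. It represents the parameter $\kappa$ of a random member of one node. Let $\xi(Z)$ be the unique non-negative solution of $\xi=r\,\E\,g_Z(\xi)$, and put
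\[
V(Z)=\E\,e^{Z(X-\xi(Z))}.
\]
Let $Z_{k,q}$ equal $1$ with probability $q$ and $k$ otherwise. We define
\begin{equation}\label{eq:Gamma}
\Gamma_\epsilon(X,r)=\max_{k,q\in[0,1]}V(Z_{k,q}).
\end{equation}
The maximum exists because $\xi(Z_{k,q})$, being a bounded and unique root, is continuous in $(k,q)$. The next lemma says that more values of $\kappa$ do not help.

\begin{lemma}\label{lm:twopoint}
If $\xi(Z)\le X$, then $V(Z)\le\Gamma_\epsilon(X,r)$.
\end{lemma}

The second problem does not involve $\epsilon$. For $0<t\le\infty$ let
\[
\Lambda(X,t)=\sup\{\E\,e^{XZ}:\E Z^2\le t\}.
\]
This is continuous in $X$ and non-decreasing in $t$, and it equals $e^X$ for $t\ge1$.

\begin{lemma}\label{lm:Lambda}
Let $0<t<1$.
\begin{enumerate}[label=(\alph*)]
\item Put $k=1$ if $X\le1$. Otherwise let $k$ be the unique root in $(0,1/X)$ of $1+X(1-k^2)/(2k)=e^{(1-k)X}$. Then
\[
\Lambda(X,t)=\begin{cases}e^{X\sqrt t},&t\le k^2,\\[3pt]
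\dfrac{(1-t)e^{kX}+(t-k^2)e^X}{1-k^2},&t>k^2.\end{cases}
\]
The value is attained by $Z_{\sqrt t,0}$ in the first case and by some $Z_{k,q}$ in the second.
\item For $X>0$,
\[
\Lambda(X,t)\le te^X+(1-t)\big(1+\min\{X/2,\,1/X\}\big)\le te^X+2 .
\]
\end{enumerate}
\end{lemma}

\subsection{Price of Anarchy over a Network}
Let $\psi$ be a Nash equilibrium and $\phi$ any profile. The welfare of node $v$ under $\psi$ is $N_v=\max_iU_i^v(\psi)$. A non-negative concave increasing function satisfies $h(s')\le h(s)\max\{1,s'/s\}$. So the welfare of $v$ under $\phi$ is at most $N_vG_v$, where
\[
G_v=\sum_i\phi_i^v\max\big\{1,\;e^{x_i^v(\psi)-x_i^v(\phi)}\big\}.
\]
Consequently
\begin{equation}\label{eq:G}
SW(\phi)/SW(\psi)\le\max_vG_v .
\end{equation}
We always have $G_v\le e^{X_v}$. The next two lemmas improve this for the two smaller classes.

\begin{lemma}\label{lm:upperU}
For a uniform policy set, $G_v\le\Gamma_\epsilon(X_v,a_{v,v})$.
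\end{lemma}
\begin{proof}
Take $X=X_v$ and $r=a_{v,v}$, and let $Z=\kappa_i$ with probability $\phi_i^v$. Dropping the other nodes from (\ref{eq:uniform}) gives $x_v(\phi)\ge r\,\E\,g_Z(x_v(\phi))$. By Lemma \ref{lm:compare}, $\xi(Z)\le x_v(\phi)\le X$. Also $x_v(\psi)\le X$. Both entries of the $i$-th maximum in $G_v$ are therefore at most $e^{\kappa_i(X-\xi(Z))}$. So $G_v\le V(Z)$, and Lemma \ref{lm:twopoint} applies.
\end{proof}

For semidefinite $K$ there are no parameters $\kappa_i$, but the equilibrium exposures can take their place. Inequality (\ref{eq:herd}) below is a sharper, semidefinite version of \cite[Lemma 4]{ZK}. A fraction with denominator $a_{v,v}=0$ is read as $\infty$.

\begin{lemma}\label{lm:upperS}
For a semidefinite policy set, $G_v\le\Lambda(X_v,c_\epsilon/a_{v,v})$.
\end{lemma}
\begin{proof}
Write $X=X_v$ and $r=a_{v,v}$. We may assume $r>0$, and then $X>0$. Choose vectors with $K_{i,j}=\langle\mathbf b_i,\mathbf b_j\rangle$, so that $\|\mathbf b_i\|\le1$. By (\ref{eq:final}), $x_i^v(\psi)=\langle\mathbf b_i,\mathbf w\rangle$, where
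\[
\mathbf w=\sum_{u,j}a_{v,u}\psi_j^u\big(1-\theta e^{-x_j^u(\psi)}\big)\mathbf b_j,\qquad
\|\mathbf w\|\le\sum_ua_{v,u}(1-\theta e^{-X_u})=X .
\]
Put $\nu_i=x_i^v(\psi)/X\in[0,1]$. By the Cauchy--Schwarz inequality, $K-\nu\nu^T$ is positive semidefinite.

Now write $x_i=x_i^v(\phi)$, $s_i=\phi_i^ve^{-x_i}$ and $\mathcal I=\{i:s_i\nu_i>0\}$. For $i\in\mathcal I$ we have $K_{i,i}\ge\nu_i^2>0$, so $x_i>0$. By (\ref{eq:final}) and (\ref{eq:tangent}),
\[
x_i\ge r\sum_{j\in\mathcal I}K_{i,j}s_j(e^{x_j}-\theta)\ge\frac r{c_\epsilon}\sum_{j\in\mathcal I}K_{i,j}s_jx_j .
\]
So the non-negative matrix $(K_{i,j}s_j)_{i,j\in\mathcal I}$ has spectral radius at most $c_\epsilon/r$. It is similar to $(\sqrt{s_i}K_{i,j}\sqrt{s_j})$, which dominates the rank-one matrix $(\sqrt{s_i}\nu_i\nu_j\sqrt{s_j})$ in the semidefinite order. Comparing largest eigenvalues gives
\begin{equation}\label{eq:herd}
\sum_is_i\nu_i^2\le c_\epsilon/r ,
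\end{equation}
which also holds trivially when $\mathcal I$ is empty.

Let $Z=\nu_i$ with probability $s_i$, and $Z=0$ with the remaining probability $\sum_i(\phi_i^v-s_i)$. Then $\E Z^2\le c_\epsilon/r$, and
\[
G_v=\sum_i\max\{\phi_i^v,\,s_ie^{\nu_iX}\}\le\sum_i\big(s_ie^{\nu_iX}+\phi_i^v-s_i\big)=\E\,e^{XZ}.\qedhere
\]
\end{proof}

We turn to lower bounds.

\begin{lemma}\label{lm:lower}
For every node $v$, $POA_U\ge\Gamma_\epsilon(X_v,a_{v,v})$ and $POA_G\ge e^{X_v}$.
\end{lemma}
\begin{proof}
Fix $q\in[0,1]$ and $0<\eta<k<1$. Let $w_v=1$, and $w_u=\eta$ for $u\ne v$. Take $\kappa=(1,k,\eta)$ and linear utilities with payments
\[
p_1^u=(1+\eta)w_ue^{X_u},\qquad p_i^u=w_ue^{\kappa_iX_u}\quad(i=2,3).
\]
Since $x_u\le X_u$ in every profile, policy 1 is strictly dominant everywhere. The unique equilibrium has $x_u=X_u$ and welfare $\theta(1+\eta)\sum_uw_u$, which tends to $\theta$ as $\eta\to0$.

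Compare this with the profile in which $v$ plays $(q,1-q,0)$ and all other nodes play policy 3. Let $Z=Z_{k,q}$, $X=X_v$ and $r=a_{v,v}$. Here $y_u\le\eta$ for $u\ne v$, so $x_v=r\,\E\,g_Z(x_v)+O(\eta)$. By uniqueness of the root, $x_v\to\xi(Z)$. The welfare is at least $\theta\,\E\,e^{Z(X-x_v)}$, which tends to $\theta V(Z)$. So $POA_U\ge V(Z_{k,q})$. By continuity this extends to $k\in\{0,1\}$.

For the second claim take $K=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and $U_i^u=w_u\hS_i^u$. If everyone follows policy 1, both policies have exposure $X_u$ at node $u$. This is an equilibrium with welfare $\theta\sum_uw_ue^{-X_u}$. If everyone follows policy 2, the welfare is $\theta\sum_uw_u$. Let $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:network}
Let $A$ be any non-negative network matrix, let $\epsilon\in(0,1)$, and let $X_v$ be given by (\ref{eq:X}).
\begin{enumerate}[label=(\roman*)]
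\item $POA_U=\max_v\Gamma_\epsilon(X_v,a_{v,v})$ and $POA_G=\max_ve^{X_v}$.
\item $POA_S\le\max_v\Lambda(X_v,c_\epsilon/a_{v,v})$, and
\[
\lim_{\epsilon\to0}POA_U=\lim_{\epsilon\to0}POA_S=\max_v\Lambda(X_v^0,1/a_{v,v}).
\]
\item If $a_{v,v}\ge1$ for all $v$, then
\[
c_\epsilon\max_v\frac{e^{X_v}}{a_{v,v}}\le POA_U\le POA_S\le c_\epsilon\max_v\frac{e^{X_v}}{a_{v,v}}+2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) and the inequality in (ii) follow from (\ref{eq:G}) and Lemmas \ref{lm:upperU}--\ref{lm:lower}. Since $c_\epsilon<1$ and $X_v\to X_v^0$, that inequality bounds $\limsup POA_S$ by the claimed limit.

For the matching lower bound, fix $v$ and let $r=a_{v,v}$. Let $Z$ be a variable of the form $Z_{k,q}$ that attains $\Lambda(X_v^0,1/r)$, so $r\,\E Z^2\le1$. Any limit point $\xi_0$ of $\xi(Z)$ as $\epsilon\to0$ satisfies $\xi_0=r\,\E[Z(1-e^{-Z\xi_0})]$. If $\xi_0>0$, the right side is strictly less than $r\xi_0\E Z^2\le\xi_0$, which is impossible. So $\xi(Z)\to0$, and
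\[
POA_U\ge\E\,e^{Z(X_v-\xi(Z))}\longrightarrow\Lambda(X_v^0,1/r).
\]

The upper bound in (iii) follows from (ii) and Lemma \ref{lm:Lambda}(b). For the lower bound take $Z=Z_{0,1/r}$. Its equation is $\xi=1-\theta e^{-\xi}$, which is solved by $\zeta$. Hence $V(Z)=c_\epsilon e^{X_v}/r+1-1/r$.
\end{proof}

The uniform games in Lemma \ref{lm:lower} have a unique equilibrium. So $POA_U$ does not change if the best equilibrium is used in place of the worst.

\paragraph{Model B3:} Let $\omega=\sum_u\alpha_u$ and $\alpha_{max}=\max_u\alpha_u$. Here $X_v=\alpha_v\Xi$ for a common $\Xi\le\omega R_0$. Substituting $Z'=\alpha_vZ$ turns $\Lambda(X_v,c_\epsilon/a_{v,v})$ into the supremum of $\E\,e^{\Xi Z'}$ subject to $0\le Z'\le\alpha_v$ and $\E Z'^2\le c_\epsilon/R_0$. This is non-decreasing in $\alpha_v$. So whenever $\alpha_{max}^2R_0\ge1$,
\[
POA_U\le POA_S\le c_\epsilon\,\frac{e^{\alpha_{max}\omega R_0}}{\alpha_{max}^2R_0}+2 .
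\]
The bound in \cite{ZK} is $e^{\alpha_{max}\omega R_0}$.

\subsection{Price of Anarchy in a Single Population}
Let $m=1$ and $A=(R_0)$ with $R_0\ge1$, so that $X=R_0(1-\theta e^{-X})>0$. Put $\rho=R_0-X=\theta R_0e^{-X}$. By (\ref{eq:tangent}), $X=R_0e^{-X}(e^X-\theta)\ge R_0e^{-X}X/c_\epsilon$. Hence
\begin{equation}\label{eq:rho}
0<\rho\le\theta c_\epsilon=1-\zeta .
\end{equation}
Since $e^{R_0}-e^X=\theta R_0(e^\rho-1)/\rho$, it follows that
\begin{equation}\label{eq:gap}
\theta R_0\le e^{R_0}-e^X\le(e-1)R_0 .
\end{equation}

\begin{theorem}\label{thm:single}
In a single population with $R_0\ge1$, for every $\epsilon\in(0,1)$,
\[
c_\epsilon\frac{e^{R_0}}{R_0}-2\;\le\;POA_U=\Gamma_\epsilon(X,R_0)\;\le\;POA_S\;\le\;\min\Big\{\frac{e^{R_0}}{R_0},\;c_\epsilon\frac{e^{R_0}}{R_0}+2\Big\}.
\]
As $\epsilon\to0$, both $POA_U$ and $POA_S$ tend to $\Lambda(X^0,1/R_0)$, where $X^0$ is the largest root of $X^0=R_0(1-e^{-X^0})$. For general policy sets, $POA_G=e^X\ge e^{R_0}-(e-1)R_0$.
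\end{theorem}
\begin{proof}
Everything follows from {\bf Theorem \ref{thm:network}} and (\ref{eq:gap}), except the bound $POA_S\le e^{R_0}/R_0$. If $X\le1$, then $POA_S\le e^X\le e\le e^{R_0}/R_0$.

Let $X>1$, and write $b=1+1/X$ and $c=c_\epsilon$. By Theorem \ref{thm:network}(ii) and Lemma \ref{lm:Lambda}(b),
\[
R_0\cdot POA_S\le ce^X+(R_0-c)b=e^X+b(R_0-1)-(1-c)(e^X-b).
\]
In view of (\ref{eq:gap}), it is enough to prove
\begin{equation}\label{eq:chain}
b(R_0-1)-\theta R_0\;\le\;\zeta(X-1/X)\;\le\;(1-c)(e^X-b).
\end{equation}
By (\ref{eq:rho}), $b(R_0-1)=R_0-(1-\rho)/X\le R_0-\zeta/X$. So the left side of (\ref{eq:chain}) is at most $\epsilon R_0-\zeta/X$. Next, $\epsilon=1-e^\zeta(1-\zeta)\le\zeta^2$, and
\[
\zeta R_0\le\zeta(X+1-\zeta)=X-(1-\zeta)(X-\zeta)\le X .
\]
Thus $\epsilon R_0\le\zeta X$, which proves the first inequality.

For the second, concavity gives $1-c\ge(1-1/e)\zeta$, and convexity gives $e^X-b\ge(e-1)X-1/X>0$. Multiply these and use $(e-1)^2>e$.
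\end{proof}

Letting $\epsilon\to0$ and then $R_0\to\infty$ shows that the constant $1$ in front of $e^{R_0}/R_0$ cannot be lowered. Applying (\ref{eq:gap}) with $mR_0$ in place of $R_0$, together with Theorem \ref{thm:network}(iii), gives the value $c_\epsilon e^{mR_0}/R_0+O(m)$ stated earlier for {\bf Model B3} with all $\alpha_v=1$. The table shows rounded values for a single population.
\begin{center}
\begin{tabular}{l|ccccc}
$R_0$&1&1.4&2&2.4&4\\\hline
Bound $1.145\,e^{R_0}/R_0$ of \cite{ZK}&3.11&3.32&4.23&5.26&15.63\\
Limit of $POA_U$ and $POA_S$ as $\epsilon\to0$&1&1.83&3.12&4.17&13.43
\end{tabular}
\end{center}

The bound $e^{R_0}/R_0$ appears in the abstract and the summary of \cite{ZK}, but their Theorem 5 carries the factor $1.145$. Its proof bounds $\max\{\sum a_iS_i:\sum\rho_iS_i\le1,\ \sum S_i\le1,\ S\ge0\}$ by $\max_i\min\{a_i/\rho_i,a_i\}$. That step fails for $a=(3,1)$ and $\rho=(2,\frac12)$, where the two values are $5/3$ and $3/2$. Our argument does not use it, and {\bf Theorem \ref{thm:single}} confirms that their stated bound is true.

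\appendix
\bigskip
\centerline{\LARGE\bf Appendix}
\section{Proofs}

\begin{proof}[Proof of {\bf Lemma \ref{lm:compare}}]
Suppose $z\le T(z)$ and $z'\ge T(z')$. Let $\lambda$ be the largest number in $[0,1]$ with $\lambda z\le z'$. Then
\[
z'\ge T(\lambda z)\ge\lambda T(z)+(1-\lambda)T(0)\ge\big(\lambda+(1-\lambda)\epsilon\big)z .
\]
So $\lambda=1$, that is, $z\le z'$. The iterates of $T$ increase from $0$ and decrease from $T(0)/\epsilon$. Both limits are fixed points, and by the comparison just proved there is only one fixed point. For any $z$, the point $T(z)$ lies between these two starting points, so its iterates converge as well.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{lm:threshold}}]
In a threshold game on a directed graph, an $\eta'$-equilibrium assigns $z_v\in[0,1]$ to each vertex. It requires $z_v\le\eta'$ when the in-neighbors of $v$ sum to more than $\frac12+\eta'$, and $z_v\ge1-\eta'$ when they sum to less than $\frac12-\eta'$. Finding one is PPAD-hard for every $\eta'<1/6$, even with in- and out-degrees at most two \cite[Theorem 4.8]{DFHM}. Put $W_{v,u}=\frac12$ for each arc $(u,v)$, $t_v=\frac14$ and $\eta=1/15$. Any solution of {\bf THRESHOLD} is then a $(2/15)$-equilibrium.

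A point $z$ of the unit box is an \emph{$\eta$-KKT point} of $f$ if $z_i>0$ implies $\partial_if(z)\le\eta$, and $z_i<1$ implies $\partial_if(z)\ge-\eta$. By \cite{KKT}, it is CLS-hard to find an $\eta_0$-KKT point of $f(z)=\frac12z^TQz+q^Tz$, where $Q$ is symmetric and $\eta_0\in(0,1)$ is given in binary. If $Q$ is entrywise non-negative, this is {\bf THRESHOLD} with $W=Q$ and $t=-q$. We remove negative entries using complementary variables and a penalty. A similar device appears in \cite{GH}.

Split $Q=Q^+-Q^-$ into its entrywise positive and negative parts, and let
\[
f_0(z,\bar z)=\tfrac12z^TQ^+z+\tfrac12z^TQ^-(\bar z-\one)+q^Tz,\qquad F=f_0+\tfrac P2\|z+\bar z-\one\|_2^2 .
\]
Then $f_0(z,\one-z)=f(z)$, and for $P>0$ the Hessian of $F$ is symmetric and entrywise non-negative. The number $B=1+\sum|Q_{i,j}|+\sum|q_i|$ bounds the partial derivatives of $f_0$ on the box. It also bounds the $\ell_\infty$-Lipschitz constants of the partial derivatives of $f_0$ and $f$. Set $\eta=\eta_0/4$, $\tau=\eta_0/(6B)$ and $P=(B+1)/\tau$.

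Let $(z,\bar z)$ be an $\eta$-KKT point of $F$. If $z_i+\bar z_i>1$ then $z_i>0$, and if $z_i+\bar z_i<1$ then $z_i<1$. In both cases the condition on $z_i$ gives $P|z_i+\bar z_i-1|\le B+\eta$, so $|z_i+\bar z_i-1|\le\tau$. The penalty cancels in $\partial_{z_i}F-\partial_{\bar z_i}F$, so this difference is within $2B\tau$ of $\partial_if(z)$.

If $z_i>\tau$, then $\bar z_i<1$, and hence $\partial_if(z)\le2\eta+2B\tau$. If $z_i<1-\tau$, then $\bar z_i>0$, and hence $\partial_if(z)\ge-2\eta-2B\tau$. Round every coordinate of $z$ that is within $\tau$ of $0$ or $1$ to that endpoint. The result is a KKT point of $f$ with error $2\eta+3B\tau=\eta_0$.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{lm:twopoint}}]
Let $\xi=\xi(Z)$ and $D=X-\xi$. If $D=0$, then $V(Z)=1=V(Z_{0,0})$. A constant $Z$ is of the form $Z_{k,0}$. So assume that $D>0$ and $Z$ is not constant.

The function $g(\kappa)=g_\kappa(\xi)$ is strictly increasing on $[0,1]$, so $\E g(Z)$ is interior to its range. Consider the convex hull of the compact curve $\{(g(\kappa),e^{D\kappa}):\kappa\in[0,1]\}$. Its highest point with first coordinate $\E g(Z)$ lies on an upper supporting line of finite slope $\lambda$. Hence there is a finitely valued $Z'$ with $\E g(Z')=\E g(Z)$ and $\E e^{DZ'}\ge\E e^{DZ}$, all of whose values maximize $f(\kappa)=e^{D\kappa}-\lambda g(\kappa)$. The equality gives $\xi(Z')=\xi$, so $V(Z')\ge V(Z)$.

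If $\lambda\le0$, the only maximizer of $f$ is $1$. If $\lambda>0$, then
\[
e^{\kappa\xi}f''(\kappa)=D^2e^{\kappa X}+\lambda\theta\xi(\kappa\xi-2)
\]
is strictly increasing in $\kappa$. So for some $\kappa_0\in[0,1]$, $f$ is strictly concave on $[0,\kappa_0]$ and strictly convex on $[\kappa_0,1]$. It has at most one maximizer in $[0,\kappa_0]$ and none in $(\kappa_0,1)$. In both cases $Z'$ is of the form $Z_{k,q}$.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{lm:Lambda}}]
(a) The case $X=0$ is trivial. Let $f(s)=e^{X\sqrt s}$ on $[0,1]$, so that $\E e^{XZ}=\E f(Z^2)$. The sign of $f''(s)$ is that of $X\sqrt s-1$. For $X\le1$, $f$ is concave and increasing, and Jensen's inequality gives the claim.

For $X>1$, let $\chi(s)=f(s)+(1-s)f'(s)$ be the value at $1$ of the tangent at $s$. On $(0,X^{-2})$ we have $\chi'=(1-s)f''<0$, and $\chi(0^+)=\infty$. Also $\chi(X^{-2})<f(1)$, because $f$ is strictly convex on $[X^{-2},1]$. So there is a unique $k\in(0,1/X)$ with $\chi(k^2)=f(1)$, and this is the stated equation.

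The tangent at $k^2$ dominates $f$ on $[0,X^{-2}]$ by concavity. It also dominates $f$ on $[X^{-2},1]$, since $f$ is convex there and is dominated at both ends. The function equal to $f$ on $[0,k^2]$ and to this tangent on $[k^2,1]$ is therefore a concave increasing majorant of $f$. Jensen's inequality gives the upper bound. Equality holds for $Z_{\sqrt t,0}$ when $t\le k^2$, and for $Z_{k,q}$ with $q=(t-k^2)/(1-k^2)$ otherwise.

(b) Let $b=1+\min\{X/2,1/X\}$, so $b\le\min\{2,e^X\}$. It suffices to show that $e^{\kappa X}\le b+\kappa^2(e^X-b)$ for $0\le\kappa<1$, since equality holds at $\kappa=1$ and we may then take expectations. Put $u=\kappa/(1+\kappa)\le\frac12$. For $j\ge3$,
\[
\frac{\kappa^2-\kappa^j}{1-\kappa^2}\ge\frac{\kappa^2}{1+\kappa}=(1+\kappa)u^2 .
\]
Expanding the exponentials gives
\[
\frac{e^{\kappa X}-\kappa^2e^X}{1-\kappa^2}\le1+Xu-\Big(\frac{X^3}6+\frac{X^4}{24}\Big)(1+\kappa)u^2 .
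\]
The right side is always at most $1+X/2$, and it is at most $1+1/X$ when $u\le X^{-2}$. If $u>X^{-2}$, then $1+\kappa>1+X^{-2}$, so the factor multiplying $u^2$ is at least
\[
\frac{X^3}{24}(4+X)(1+X^{-2})\ge\frac{X^3}{24}\Big(4+X+\frac1X\Big)\ge\frac{X^3}4 .
\]
Finally, $Xu-X^3u^2/4\le1/X$ for all $u$.
\end{proof}

\end{document}
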